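# What a Probe Is Worth: Minimax Regret with Priced Sensing and Adaptive Action Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear bandit with a sensing channel can pay a fee $c$ to spend a round on a random probe. In the piecewise low-rank model with dimension $d$, rank $r$ and $K$ segments of constant mean, the SPSC algorithm has costed regret $\widetilde O(r\sqrt{KT}+(rd)^{1/3}K^{1/3}T^{2/3})$ under conditioning assumptions. We determine how far this can be improved when each round offers at most $M$ actions, which may depend on the means and on the whole history, probes included. We give three results. **(i) A lower bound** on expected regret for every $d\ge8$, $M\ge2$, fee and horizon. It has six regimes, with horizon exponents $1,\frac45,\frac34,\frac23,\frac35,\frac12$, and holds at rank one with known change points. **(ii) A matching algorithm**, up to logarithmic factors in $d$ and $T$. It needs $K$, but not the change points, the rank or any conditioning. It is not computationally efficient. **(iii) The best dimension exponent.** For a constant fee, $d\le M\le\mathrm{poly}(d)$ and $d^{5/4}\le T/K\le d^{7/2}$, the minimax regret is $\widetilde\Theta(d^{1/6}K^{1/3}T^{2/3})$. A polynomial-time algorithm attains this rate when the change points are given.

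## 1 Introduction

A recommender that can run surveys has two sources of information. Rewards are free, but they concern only the item shown. Probes cost money and traffic, but they inform about every direction. Khosravi & Huo (2026) formalize this choice. In each round the learner plays an action or a random probe, $x_t$, and observes
$$y_t=x_t^\top\theta_t+\xi_t,\qquad \theta_t=B_k^\star w_t,$$
where the rank-$r$ basis $B_k^\star$ changes between segments. Their algorithm, SPSC, pays $(rd)^{1/3}K^{1/3}T^{2/3}$ to acquire the subspaces. They prove no regret lower bound.

Their bound also ignores the number of actions, although their experiments offer only 40 or 50 per round. Short lists are easy if they are fixed in advance, because one batch of probes per segment evaluates all of them. Lists that react to the learner can be steered toward the errors of its estimate. We find the exact price of this reaction, up to logarithms.

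Let $M$ bound the size of the action sets, and write
$$\tau=T/K,\qquad \bar c=1+c,\qquad a=\min\{M,d\},\qquad h=\min\{\log_2M,d\}.$$
For $d\ge8$ we show that the minimax expected regret is $K\Psi$, up to logarithmic factors in $d$ and $T$, where
$$\Psi=\min\Big\{\tau,\ (\bar ch)^{\frac15}\tau^{\frac45},\ (ah)^{\frac14}\tau^{\frac34},\ \bar c^{\frac13}(dh)^{\frac16}\tau^{\frac23},\ (\bar c\,adh)^{\frac15}\tau^{\frac35},\ (ah)^{\frac14}(d\tau)^{\frac12}\Big\}.\tag{1}$$

Table 1: **Minimax regret per segment** at a constant fee, without logarithms. Each row lists the regimes in order of increasing $\tau$.

| Actions | Rates | Transitions at $\tau=$ |
|---|---|---|
| $M=2$ | $\tau^{3/4},\ d^{1/5}\tau^{3/5},\ \sqrt{d\tau}$ | $d^{4/3},\ d^3$ |
| $M=\sqrt d$ | $\tau^{4/5},\ d^{1/6}\tau^{2/3},\ d^{3/10}\tau^{3/5},\ d^{5/8}\sqrt\tau$ | $d^{5/4},\ d^2,\ d^{13/4}$ |
| $d\le M\le\mathrm{poly}(d)$ | $\tau^{4/5},\ d^{1/6}\tau^{2/3},\ d^{3/4}\sqrt\tau$ | $d^{5/4},\ d^{7/2}$ |
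| $M\ge2^d$ | $\tau,\ d^{1/3}\tau^{2/3},\ d\sqrt\tau$ | $d,\ d^4$ |

**Related work.** *Adaptive action sets have been studied without probes.* Finite sets fixed in advance allow regret $\widetilde O(\sqrt{dT})$ (Chu et al., 2011). For adaptive sets the standard bounds are $\widetilde O(d\sqrt T)$ (Abbasi-Yadkori et al., 2011) and $\widetilde O(\sqrt{MdT})$ (Foster & Rakhlin, 2020). The closest work is Jin (2026). It shows that the last term of (1) is the minimax rate for one segment, no probes and $T\ge d^2$. We build on both sides of that result: its Gaussian blocks with a planted action and product action sets, and its optimistic experts that repair a ridge estimate. A lower bound of order $M^{1/4}T^{3/4}$ in high dimension without probes goes back to Abe & Long (1999). Hu et al. (2026) treat adaptive sets under a drift budget, again without probes.

*Paid observations usually give the exponent $2/3$.* This is the rate for prediction with paid labels and for bandits with paid feedback (Cesa-Bianchi et al., 2005; Seldin et al., 2014; Tucker et al., 2023). Here a probe has two separate uses, and ordinary rewards can take over one of them. This produces the further exponents in (1).

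**Contributions.**

- **How small can the regret be? (§2, Theorem 2.2).** No learner beats $K\Psi/(\log d)^{1/4}$ by more than a constant factor. The bound holds at all horizons and all fees.
- **Can it be attained without the change points? (§3, §4, Theorem 4.1).** Yes, up to logarithms, and with no minimum change size. The new tool is a decoupling inequality for experts with different restart times. Even without probes, this extends the rate of Jin (2026) to unknown change points.
- **Can SPSC's rate be improved efficiently? (§4, Proposition 4.2).** With known boundaries, the factor $(rd)^{1/3}$ drops to $(d\log(2MT))^{1/6}$ in time $O(dM)$ per round.

## 2 Setting and Lower Bound

**Model.** We use the constant-mean model of Khosravi & Huo (2026, Theorem 4.1) with unit scales. The $T$ rounds are split in advance into $K\le T$ segments. The mean $\mu_t=\mathbb E\theta_t$ is constant in each segment, and $\|\theta_t\|\le1$. The noise $\xi_t$ is centered and 1-sub-Gaussian. The pair $(\theta_t,\xi_t)$ is independent of everything that precedes it, including $x_t$. The rank is arbitrary.

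**Action sets.** The set $\mathcal A_t$ is a nonempty compact subset of the unit ball with at most $M$ elements, where $2\le M\le\infty$. It may depend on the means, on private randomness, and on all earlier sets, actions, probes and responses.

**Probes and costed regret.** After seeing $\mathcal A_t$, the learner either *plays* some $x_t\in\mathcal A_t$ or *probes*. In a probe, $x_t$ is a fresh uniform point on the sphere of radius $\sqrt d$. We study
$$R_T=\mathbb E\Big[\sum_{t=1}^T\big(\max_{x\in\mathcal A_t}x^\top\mu_t-x_t^\top\mu_t\big)+c\cdot\#\{\text{probes}\}\Big].$$
A probe has mean zero, so its expected cost is $c+\max_{x\in\mathcal A_t}x^\top\mu_t\le\bar c$. The learner knows $d,M,c,K,T$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants, and $L=1+\ln T$.

**The balance equation.** A learner that aims at regret $\varepsilon$ per round can afford to probe at rate $p=\varepsilon/\bar c$. Define
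$$\Lambda=\max\{d,\ p\tau,\ \tau/d\},\qquad v=\min\{a,\ 1/p\}.$$
Informally, $\Lambda$ is the precision per coordinate that the norm bound, the probes or the rewards supply. The remaining squared error $d/\Lambda$ lets the environment hide an action of advantage $\varepsilon$ about $d/(\Lambda\varepsilon^2)$ times. Finding each one takes about $hv/\varepsilon^2$ rounds, using rewards or new probes. These searches fill a segment when
$$\tau\varepsilon^4\Lambda=dhv.\tag{2}$$
From now on, $\varepsilon$ is the smaller of $1$ and the root of (2), and $p,\Lambda,v$ are evaluated at this $\varepsilon$.

**Lemma 2.1 (Balance).** *The root of (2) is unique, and $\Psi=\varepsilon\tau$. Moreover $\tau\varepsilon^4\Lambda\le dhv$, with equality if $\varepsilon<1$. Also $v\ge1$, $\varepsilon^2\Lambda\le d$ and $\tau\varepsilon^2\ge1$.*

**Theorem 2.2 (Lower bound).** *Let $d\ge8$, $M\ge2$, $c\ge0$ and $1\le K\le T$. For every learner, even one that is given the change points, there is an instance with*
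$$R_T\gtrsim K\Psi/(\log d)^{1/4}.$$
*The instance has standard Gaussian noise and a fixed parameter of norm at least $1/2$ in each segment.*

These instances have rank one, and the excitation parameter in SPSC's bound satisfies $\lambda_{\min}\ge1/4$. So the difficulty comes from neither high rank nor a weak signal. The proof is in App. A.2.

## 3 Algorithm

**Design challenges.** *A single estimate can be attacked.* We therefore keep many experts, each of which guesses when its estimate needs a repair (Ben-David et al., 2009; Jin, 2026). *Probes have two uses.* They reduce the number of repairs, and they test the experts. *The change points are unknown.* Experts must also guess when to restart. A recent restart earns a large optimism bonus, so a mixture could keep moving to newly restarted experts and explore forever. We prevent this by charging each expert for its uncertainty about the actions that the *other* experts recommend.

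**Preprocessing.** Replace each $\mathcal A_t$ by a maximal $(1/T)$-separated subset, in a fixed order. This costs at most 1 in total. It leaves at most $M'=\min\{M,(3T)^d\}$ actions, and $\ln M'\lesssim hL$.

**Experts.** An expert $e$ is a finite string of instructions. An instruction names a round, together with either "restart" or "repair along action $i$ with sign $\pm$". There are $S=T(2M'+1)$ instructions. The prior is $\pi(e)=\frac12(2S)^{-|e|}$, where $|e|$ is the length of the string.

Each expert keeps a pair $(V,b)$, initially $(dI,0)$. Put $\alpha=\varepsilon\sqrt\Lambda$ and $\|x\|_{V^{-1}}^2=x^\top V^{-1}x$. On seeing $\mathcal A_t$, the expert runs its instructions for round $t$ in order.

- A restart resets the pair to $(dI,0)$.
- A repair along $x$ adds $\pm\alpha x/\|x\|_{V^{-1}}$ to $b$. It is ignored if the named action is zero or absent.

The expert then has a recommendation and a bonus function,
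$$x_{t,e}\in\arg\max_{x\in\mathcal A_t}\big\{x^\top V^{-1}b+\alpha\|x\|_{V^{-1}}\big\},\qquad \beta_{t,e}(x)=\min\{2,\ 2\alpha\|x\|_{V^{-1}}\}.$$
After the round it adds $y_tx_t$ to $b$. It adds $x_tx_t^\top$ to $V$ after a play, and $I$ after a probe.

**Reward estimates.** Let $\mathbb E_t$ condition on the past and on $\mathcal A_t$. If $v=1/p$, the probes test the experts:
$$\hat g_t(x)=\tfrac2p\,\mathbf 1\{\text{probe}\}\,y_t\,x^\top x_t,\qquad \ell_t(x)=v.$$
Otherwise $v=a$, and the rewards test them. With $\Gamma_t=\mathbb E_t[\mathbf 1\{\text{play}\}x_tx_t^\top]$ and its pseudoinverse $\Gamma_t^\dagger$,
$$\hat g_t(x)=\mathbf 1\{\text{play}\}\,y_t\,x^\top\Gamma_t^\dagger x_t,\qquad \ell_t(x)=x^\top\Gamma_t^\dagger x.$$
The quantity $\ell_t$ gives the usual variance correction (Bartlett et al., 2008). By Kiefer & Wolfowitz (1960), $\mathcal A_t$ carries a distribution whose second moment $\Gamma$ has range $\mathrm{span}\,\mathcal A_t$ and satisfies $x^\top\Gamma^\dagger x\le\dim\mathrm{span}\,\mathcal A_t\le a$ on $\mathcal A_t$. We call it the optimal design.

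**Algorithm 1 (Restart and repair).** Set $\eta=c_0\varepsilon/v$. The absolute constants $c_0$ and $\kappa$ are fixed in App. A.3. In round $t$:

1. Form the weights $q_t(e)\propto\pi(e)\exp\big(\sum_{s<t}G_s(e)\big)$.
2. With probability $p/2$, probe. With probability $\varepsilon/4$, play from the optimal design. With the remaining probability, which is at least $1/4$, play $x_{t,e}$ for $e\sim q_t$.
3. Compute the charges $\rho_{t,e}=\sum_{e'}q_t(e')\,\beta_{t,e}(x_{t,e'})^2$ and the scores
$$G_t(e)=\eta\big[\hat g_t(x_{t,e})+\beta_{t,e}(x_{t,e})-\rho_{t,e}/\varepsilon\big]+\kappa\eta^2\ell_t(x_{t,e}).$$

## 4 Regret Guarantees

**Assumptions.** Both results use only the model of §2. They need no excitation, no conditioning of the played actions and no gap between consecutive segments.

**Theorem 4.1 (Matching upper bound).** *Without knowing the change points, Algorithm 1 has $R_T\lesssim L^2K\Psi$. Hence, for $d\ge8$,*
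$$\frac{K\Psi}{(\log d)^{1/4}}\ \lesssim\ \inf_{\text{learner}}\ \sup_{\text{instance}}R_T\ \lesssim\ L^2K\Psi,$$
*at every rank $r\ge1$, whether or not the change points are given.*

**Reading the bound.** Each nontrivial term of (1) pairs a source of precision with a way to find hidden actions.

| Precision from | Search by probes | Search by rewards |
|---|---|---|
| the norm bound | $(\bar ch)^{1/5}\tau^{4/5}$ | $(ah)^{1/4}\tau^{3/4}$ |
| probes | $\bar c^{1/3}(dh)^{1/6}\tau^{2/3}$ | $(\bar c\,adh)^{1/5}\tau^{3/5}$ |
| rewards | never strictly best | $(ah)^{1/4}\sqrt{d\tau}$ |

The rank does not appear. SPSC's factor $d^{1/3}$ is the case $h=d$ of $(dh)^{1/6}$, so it reflects exponentially many actions. With two actions and a constant fee, the rate is $d^{1/5}\tau^{3/5}$ for $d^{4/3}\le\tau\le d^3$. This is smaller than the best rate without probes throughout the interior of that range.

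Algorithm 1 is a statistical construction and is not efficient. The term that corresponds to SPSC's bound has a simple algorithm.

**Proposition 4.2 (Polynomial time).** *If $M<\infty$ and the change points are given, a learner that uses $O(dM)$ operations per round achieves*
$$R_T\lesssim\bar c^{1/3}\big(d\ln(2MT)\big)^{1/6}K^{1/3}T^{2/3}.$$

The proofs are in App. A.3 and App. A.4.

## 5 Conclusion

Equation (2) determines the value of a sensing channel against adaptive action sets, up to logarithms. With polynomially many actions, the factor $(rd)^{1/3}$ in front of $K^{1/3}T^{2/3}$ can be lowered to $d^{1/6}$, and in general no further.

**Limitations and future work.** Our bounds are in expectation, while SPSC's holds with high probability. The lower bound uses action sets that depend on the means and on past probes. It does not apply to environments that lack this access, and we do not claim that SPSC's conditioning assumption holds on these instances. We do not treat drift within segments, unknown $K$, or efficient algorithms for every regime.

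## A Proofs

### A.1 Proof of Lemma 2.1

As a function of $\varepsilon$, the ratio $\tau\varepsilon^4\Lambda/v$ is the maximum of six increasing monomials. So (2) has a unique root, the smallest of
$$\Big(\frac{\bar ch}\tau\Big)^{\frac15},\ \Big(\frac{ah}\tau\Big)^{\frac14},\ \Big(\frac{\bar c^2dh}{\tau^2}\Big)^{\frac16},\ \Big(\frac{\bar c\,adh}{\tau^2}\Big)^{\frac15},\ \Big(\frac{ad^2h}{\tau^2}\Big)^{\frac14},\ \Big(\frac{\bar c\,d^2h}{\tau^2}\Big)^{\frac15}.$$
The sixth is at least the fourth. This gives $\Psi=\varepsilon\tau$, and monotonicity gives $\tau\varepsilon^4\Lambda\le dhv$. Since $p\le1$, we have $v\ge1$.

If $\Lambda=d$, then $\varepsilon^2\Lambda\le d$. Otherwise $\Lambda\le\tau/v$, because $1/v\ge\max\{p,1/d\}$. Then $(\varepsilon^2\Lambda)^2\le\tau\varepsilon^4\Lambda/v\le dh\le d^2$.

If $\varepsilon<1$, then $\tau\varepsilon^2=dhv/(\varepsilon^2\Lambda)\ge1$. If $\varepsilon=1$, use $\tau\ge1$. ∎

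### A.2 Proof of Theorem 2.2

We first treat one segment of at least $\lfloor\tau\rfloor$ rounds. As in Jin (2026), each block hides candidates that are correlated with the posterior error. We place them in a subspace on which the posterior is exactly isotropic, so that different groups of candidates do not interact.

**Lemma A.1 (Spherical section).** *Let $\Sigma\succ0$ act on $\mathbb R^{d'}$, where $d'\ge2$. There are an eigenvalue $s^2\ge d'/(2\operatorname{tr}\Sigma^{-1})$ of $\Sigma$ and a subspace of dimension $\lfloor d'/2\rfloor$ on which $x^\top\Sigma x=s^2\|x\|^2$.*

*Proof.* Order the eigenvalues decreasingly, and let $s^2$ be the one with index $\lfloor d'/2\rfloor$. At least $d'/2$ eigenvalues are at most $s^2$, which gives the trace bound. For each $i\le\lfloor d'/2\rfloor$, the plane of eigenvectors $i$ and $d'+1-i$ contains a unit vector $x$ with $x^\top\Sigma x=s^2$. These planes are orthogonal and $\Sigma$-invariant. Take the span of the chosen vectors. ∎

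**Sizes.** There are $m$ groups, each of dimension $D$ and with $J$ candidates:
$$m=\max\Big\{1,\Big\lfloor\frac h{3\log_2d}\Big\rfloor\Big\},\qquad D=\Big\lfloor\frac d{4m}\Big\rfloor,\qquad J=\min\{M,D\}.$$
Since $d\ge8$, we have $m\le d/8$ and hence $J\ge2$. Also $J^m\le M$. This is clear if $m=1$, and otherwise $J^m\le d^m\le2^h$. Using $mJ\le J^m$,
$$d/8\le mD\le d/4,\qquad a/8\le mJ\le a,\qquad h/(6\log_2d)\le m\le h.\tag{3}$$

Let $A$ be a large absolute constant. Set
$$s_0^2=\frac1{A\Lambda},\quad N_0=110\sqrt{\frac{Ds_0^2\tau}v},\quad N=\lceil N_0\rceil,\quad n=\Big\lfloor\frac\tau N\Big\rfloor,\quad \nu^2=N_0s_0^2.$$
Since $\Lambda\ge D$ and $v\ge1$, we have $N_0\le110\sqrt{\tau/A}\le\tau/2$. So $N\le\lfloor\tau\rfloor$ and $\tau/2\le nN\le\lfloor\tau\rfloor$.

For either value of $v$, we have $\tau/(\Lambda v)\le d/a$. By (3), $d/a\le8D/J$. Therefore
$$N_0/D\le110\sqrt{8/(AJ)}.\tag{4}$$

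**The environment.** Fix a unit vector $e_0$. Let $\theta_t=\mu=e_0/2+\phi$, where $\phi\sim\mathcal N(0,s_0^2I)$ on $e_0^\perp$. We truncate this prior at the end. The segment has $N$ blocks of $n$ rounds. Any leftover round offers only $e_0/2$.

Let $\mathcal F$ contain the history before a block and the auxiliary vectors, labels and candidates of earlier blocks. Given $\mathcal F$, the law of $\phi$ is $\mathcal N(\hat\phi,\Sigma)$, as we check below. The environment proceeds as follows.

1. It intersects the subspace of Lemma A.1 with $\hat\phi^\perp$. The dimension is at least $\lfloor(d-1)/2\rfloor-1\ge d/4$. So it can choose, as a function of $\mathcal F$, a matrix $U$ with $mD$ orthonormal columns such that $U^\top\Sigma U=s^2I$ and $U^\top\hat\phi=0$.
2. It draws $o=U^\top\phi+\mathcal N(0,\nu^2I)$ and splits it into coordinate groups $o_1,\dots,o_m$ of size $D$.
3. In group $g$ it draws a uniform label $I_g\in[J]$ and sets $f_{g,I_g}=o_g/\|o_g\|$. It completes this vector uniformly at random to an orthonormal frame $f_{g,1},\dots,f_{g,J}$ supported on that group.
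4. Throughout the block it offers the $J^m$ actions
$$\tfrac12\Big(e_0+\tfrac1{\sqrt m}\,U\sum_{g=1}^mf_{g,i_g}\Big),\qquad (i_1,\dots,i_m)\in[J]^m.$$

The vector $o$ and all responses are linear Gaussian observations of $\phi$. Given what precedes them, the labels, frames, probe directions and learner's choices have laws that do not involve $\phi$. So the posterior stays Gaussian, and $\Sigma\preceq s_0^2I$.

**Fresh blocks.** Call a block *fresh* if at most $p\tau$ probes of the segment precede it. A play adds at most 1 to $\operatorname{tr}\Sigma^{-1}$, a probe at most $d$, and a vector $o$ at most $d/(4\nu^2)$. Before a fresh block,
$$\operatorname{tr}\Sigma^{-1}\le\frac{d-1}{s_0^2}+\frac{(N-1)d}{4\nu^2}+\tau+dp\tau\le\frac{d-1+d/4+2d/A}{s_0^2}\le\frac{2(d-1)}{s_0^2}.$$
Lemma A.1 then gives
$$s_0^2/4\le s^2\le s_0^2,\qquad Ns_0^2/4\le s^2+\nu^2\le2Ns_0^2.\tag{5}$$

Given $\mathcal F$, we have $o\sim\mathcal N(0,(s^2+\nu^2)I)$. Gaussian regression gives
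$$\phi=\zeta+\frac{\Sigma Uo}{s^2+\nu^2},\qquad U^\top\zeta\sim\mathcal N\Big(0,\frac{s^2\nu^2}{s^2+\nu^2}I\Big),$$
with $\zeta$ independent of $o$. By rotation invariance, each frame is uniform whatever its label. Thus $\zeta$, the frames, the norms $\|o_g\|$ and the labels are mutually independent given $\mathcal F$.

Put $\Delta_g=s^2\|o_g\|/(s^2+\nu^2)$. The value of a candidate is
$$f_{g,i}^\top U^\top\phi=\Delta_g\mathbf 1\{i=I_g\}+f_{g,i}^\top U^\top\zeta.\tag{6}$$
Call group $g$ *typical* if $\|o_g\|^2/(s^2+\nu^2)\in[D/60,20D]$. In a fresh block, (5) shows that a typical group has
$$\frac{Ds_0^2}{1920N}\le\Delta_g^2\le\frac{80Ds_0^2}N.\tag{7}$$
Call a typical group *clean* if also $\max_i|f_{g,i}^\top U^\top\zeta|\le\Delta_g/4$.

For the analysis, stop the block just before its probe number $\lfloor pn\rfloor+1$, if there is one. Let $H_{g,i}$ count the plays before the stop that use candidate $i$ of group $g$. Define
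$$Y=\frac1m\sum_{g\text{ clean}}\Big(1-\frac{H_{g,I_g}}n\Big)\in[0,1].$$

**Lemma A.2 (One block).** *In a fresh block, $\mathbb E[Y\mid\mathcal F]\ge1/4$.*

*Proof.* Fix a group $g$.

*Typical.* Markov's inequality gives $\Pr(\chi^2_D>20D)\le1/20$. The Chernoff bound gives $\Pr(\chi_D^2<D/60)\le(e/60)^{D/2}\le1/20$. So the group is typical with probability at least $9/10$.

*Clean.* In a typical group, the ratio of $\Delta_g^2$ to the variance of $f_{g,i}^\top U^\top\zeta$ is at least $Ds^2/(60\nu^2)\ge D/(240N_0)$. So the group fails to be clean with conditional probability at most $2J\exp(-D/(7680N_0))$. By (4), this is at most $1/20$ for all $J\ge2$ once $A$ is large.

*Hidden.* Condition on $\zeta$, all frames, all norms and the other labels, with $g$ typical. The label $I_g$ remains uniform. If $I_g=i$, then $\phi=\phi^\circ+\delta_i$, where $\phi^\circ$ does not depend on $i$ and $\delta_i=(\Delta_g/s^2)\Sigma Uf_{g,i}$. We have
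$$U^\top\delta_i=\Delta_gf_{g,i},\qquad \|\delta_i\|^2\le\Delta_g^2s_0^2/s^2\le4\Delta_g^2.$$

Let $P_i$ be the law of the stopped block under $\phi^\circ+\delta_i$. Let $P_0$ be its law under $\phi^\circ$ with the same action set. The shift $\delta_i$ changes the mean of a play by $\Delta_g/(2\sqrt m)$ if the play uses candidate $i$, and by zero otherwise. For a probe, the expected squared change is $\|\delta_i\|^2$. The chain rule and $\sum_iH_{g,i}\le n$ give
$$\frac1J\sum_i\mathrm{KL}(P_0\|P_i)\le\frac{\Delta_g^2n}2\Big(\frac1{4mJ}+4p\Big)\le\frac{3\Delta_g^2n}v\le\frac{240Ds_0^2\tau}{N^2v}\le\frac1{50},$$
by (3), (7) and the choice of $N_0$. Pinsker's and Jensen's inequalities yield
$$\frac1J\sum_i\frac{\mathbb E_{P_i}H_{g,i}}n\le\frac1J+\frac1{10}\le\frac35.$$

So the term of group $g$ has expectation at least $1-\frac1{10}-\frac1{20}-\frac35=\frac14$. ∎

**The gap.** By (6), a play that misses the label of a clean group $g$ loses at least $\Delta_g/(4\sqrt m)$. Losses add over groups, and every group contributes a nonnegative amount. Lemma 2.1 and (3) give
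$$ds_0^2\ge\frac{\varepsilon^2}A,\qquad \frac{ds_0^2}{N_0}=\frac1{110}\sqrt{\frac{d^2v}{A\Lambda D\tau}}\gtrsim\sqrt{\frac{dmv}{\Lambda\tau}}\ge\varepsilon^2\sqrt{\frac mh}.$$
Since $N\le2\max\{1,N_0\}$, (7) gives $m\Delta_g^2\gtrsim\varepsilon^2\sqrt{m/h}$. Hence, in a fresh block, each such miss costs at least $\gamma/m$. Here $\gamma=c_1\varepsilon(m/h)^{1/4}$ for an absolute constant $c_1\in(0,1/8]$.

**Summing the blocks.** Let $X$ be the sum of the gaps of all plays in the segment, plus $\bar c/8$ for each probe. Let $Y_j$ be the variable $Y$ of block $j$ if that block is fresh, and 1 otherwise. We claim that
$$X\ge\gamma n\sum_{j=1}^NY_j.$$

If some block is not fresh, the probes alone contribute $\bar cp\tau/8=\varepsilon\tau/8\ge\gamma nN$. Suppose that all blocks are fresh. A stopped block contributes at least $\bar cpn/8\ge\gamma n$. In any other block, each of the $n-H_{g,I_g}$ remaining rounds is a miss in group $g$ or a probe. A probe contributes $\bar c/8\ge\gamma$, which covers $\gamma/m$ for every group. This proves the claim.

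**Truncation.** Let $\mathcal E=\{\|\phi\|\le1/4\}$. Since $\mathbb E\|\phi\|^2\le1/A$, we have $\Pr(\mathcal E^c)\le16/A\le1/8$. Lemma A.2 gives
$$\mathbb E[X\mathbf 1_{\mathcal E}]\ge\gamma nN\big(\tfrac14-\tfrac18\big)\ge\gamma\tau/16.$$
On $\mathcal E$ we have $1/2\le\|\mu\|\le1$, and every action has mean at least $1/8$. So each probe costs at least $\bar c/8$ in expectation. For each such $\phi$, the regret of the segment is therefore at least $\mathbb E[X\mid\phi]$.

Now draw $\phi$ independently in each of the $K$ segments, from the prior conditioned on $\mathcal E$, and keep the same rule for the action sets. Given earlier segments, the learner is a randomized learner for the current one. So the average of $R_T$ is at least $K\gamma\tau/16$. By (3) and Lemma 2.1, this is $\gtrsim K\Psi/(\log d)^{1/4}$. Some choice of the means attains at least the average. ∎

### A.3 Proof of Theorem 4.1

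A round of Algorithm 1 costs at most $2+\bar cp/2\le3$ in expectation. This settles the case $\varepsilon=1$. Assume $\varepsilon<1$, so that (2) holds.

Define a random expert $e^\star$ along the trajectory. It restarts at the true change points. In each round, as long as some $x\in\mathcal A_t$ has $|x^\top(V^{-1}b-\mu_t)|>\alpha\|x\|_{V^{-1}}$, it repairs along that action, with the sign opposite to the error. When the repairs end, optimism gives
$$\max_{x\in\mathcal A_t}x^\top\mu_t\le x_{t,e^\star}^\top\mu_t+\beta_{t,e^\star}(x_{t,e^\star}).\tag{8}$$

**Lemma A.3 (The comparator).** *The repairs end in every round. Moreover*
$$\mathbb E\ln\frac1{\pi(e^\star)}\lesssim\frac{L^2\varepsilon^2T}v,\qquad \mathbb E\sum_t\rho_{t,e^\star}\lesssim L\varepsilon^2T.$$

*Proof.* Let $V_t$ be the matrix that $e^\star$ uses in round $t$, and let $n_t$ count the earlier probes of the current segment. Both are determined by the past, and $V_t\succeq(d+n_t)I$. Within one segment,
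$$\sum_{\text{probes}}\frac1{d+n_t}\le L,\qquad \sum_{\text{plays}}\|x_t\|_{V_t^{-1}}^2\le2\sum_{\text{plays}}\ln\big(1+\|x_t\|^2_{V_t^{-1}}\big)\le2dL.\tag{9}$$
The last step holds because the logarithms are increments of $\ln\det V$, probes also increase $\ln\det V$, and $dI\preceq V\preceq(d+T)I$.

*Length.* Let $\Phi=\|b-V\mu_t\|_{V^{-1}}^2$. At the start of a segment, $\Phi\le d$. A repair along $x$ changes it by
$$\alpha^2-2\alpha\,\frac{|x^\top(V^{-1}b-\mu_t)|}{\|x\|_{V^{-1}}}<-\alpha^2.$$
In particular, the repairs end.

A play adds $(y_t-x_t^\top\mu_t)x_t$ to $b-V\mu_t$. Given $x_t$, the scalar is centered with variance at most 4, and the new $V$ is fixed. A probe adds $y_tx_t-\mu_t$. This vector is centered, its expected squared norm is at most $d\,\mathbb Ey_t^2\le2d$, and the new $V$ does not depend on the probe direction. In both cases $V$ increases. So the expected increase of $\Phi$ is at most $4\|x_t\|^2_{V_t^{-1}}$ for a play and $2d/(d+n_t)$ for a probe.

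By (9), the expected number of repairs is at most $11KdL/\alpha^2$. There are at most $K\le Kd/\alpha^2$ restarts, by Lemma 2.1. Each instruction adds $\ln(2S)\lesssim hL$ to $\ln(1/\pi)$. Finally, (2) gives $Kdh/\alpha^2=\varepsilon^2T/v$.

*Charges.* We have $\rho_{t,e^\star}\le4\alpha^2\,\mathbb E_{e\sim q_t}\|x_{t,e}\|^2_{V_t^{-1}}$. This expectation is at most each of
$$\frac1d,\qquad \frac2p\,\mathbb E_t\frac{\mathbf 1\{\text{probe}\}}{d+n_t},\qquad 4\,\mathbb E_t\big[\mathbf 1\{\text{play}\}\|x_t\|^2_{V_t^{-1}}\big].$$
By (9), its expected sum is $\lesssim L\min\{T/d,\,K/p,\,Kd\}=LT/\Lambda$. Now use $\alpha^2=\varepsilon^2\Lambda$. ∎

**Lemma A.4 (Estimates).** *There is an absolute constant $\kappa$ such that, for all small enough $c_0$ and all $x\in\mathcal A_t$,*
$$\mathbb E_t\exp\big(\pm\eta(\hat g_t(x)-x^\top\mu_t)\big)\le\exp\big(\kappa\eta^2\ell_t(x)\big).$$
*Also $\eta\ell_t(x)\le4c_0$ and $\mathbb E_{e\sim q_t}\ell_t(x_{t,e})\le4v$.*

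*Proof.* Both estimates are unbiased on $\mathcal A_t$. Put $Z=\eta\hat g_t(x)$. Since $e^z\le1+z+z^2e^{|z|}$, it suffices to show $\mathbb E_t[Z^2e^{|Z|}]\le\kappa\eta^2\ell_t(x)$.

*Probes.* In a probe, $y_t$ and $x^\top x_t$ are sub-Gaussian with absolute constants. So their product $W$ is sub-exponential with an absolute constant. As $2\eta/p\le2c_0$,
$$\mathbb E_t[Z^2e^{|Z|}]\le(2\eta^2/p)\,\mathbb E[W^2e^{2c_0|W|}]\lesssim\eta^2v$$
for small $c_0$. The other two claims follow from $\ell_t=v$.

*Rewards.* The optimal design gives $\ell_t\le4a/\varepsilon$ on $\mathcal A_t$. Hence $\eta\ell_t\le4c_0$, and $\eta|x^\top\Gamma_t^\dagger x_t|\le4c_0\le1$ on a play. The conditional mean of $y_t^2e^{|y_t|}$ given the action is bounded by an absolute constant, and $\mathbb E_t[\mathbf 1\{\text{play}\}(x^\top\Gamma_t^\dagger x_t)^2]=\ell_t(x)$. This gives the moment bound. The last claim follows from $\Gamma_t\succeq\frac14\mathbb E_{e\sim q_t}[x_{t,e}x_{t,e}^\top]$ and $\operatorname{rank}\Gamma_t\le a$. ∎

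Fix such a $c_0$ with $c_0\le\min\{1/16,\,1/(8\kappa)\}$.

The next lemma removes the need for change points. Like the decoupling bounds of Zhang (2022), it compares an expert's own action with an independent one. Here the restart windows are nested, so the comparison costs only a logarithm.

**Lemma A.5 (Nested decoupling).** *In every round,*
$$\mathbb E_{e\sim q_t}\Big[\beta_{t,e}(x_{t,e})-\frac{\rho_{t,e}}{2\varepsilon}\Big]\le\frac\varepsilon2\Big(1+\ln\frac4\varepsilon\Big)\lesssim\varepsilon L.$$

*Proof.* Drop the index $t$. Let $W_e=\beta_e(x_e)$ and $F(z)=\Pr_{e\sim q}(W_e>z)$. An expert's matrix $V$ depends on that expert only through its last restart, and a later restart gives a smaller matrix. So for any two experts, one bonus function dominates the other at every action. It follows that
$$\beta_e(x_{e'})^2+\beta_{e'}(x_e)^2\ge\min\{W_e,W_{e'}\}^2.$$
Average over independent $e,e'\sim q$ to get $\mathbb E_q\rho_e\ge\int_0^2zF(z)^2\,dz$. The left side of the lemma is then at most
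$$\int_0^2\Big(F(z)-\frac{zF(z)^2}{2\varepsilon}\Big)dz\le\int_0^2\min\Big\{1,\frac\varepsilon{2z}\Big\}dz=\frac\varepsilon2\Big(1+\ln\frac4\varepsilon\Big).$$
Lemma 2.1 gives $\varepsilon\ge T^{-1/2}$. ∎

**The comparator's score.** Write $H=\mathbb E\ln(1/\pi(e^\star))$. For a fixed expert $e$, put
$$Z_e=\sum_t\big[\eta\big(x_{t,e}^\top\mu_t-\hat g_t(x_{t,e})\big)-\kappa\eta^2\ell_t(x_{t,e})\big].$$
Lemma A.4 gives $\mathbb E\sum_e\pi(e)\exp(Z_e)\le1$. Keep only the term of $e^\star$ and apply Jensen's inequality. This shows $\mathbb EZ_{e^\star}\le H$, although $e^\star$ depends on the whole trajectory. With (8),
$$\eta\,\mathbb E\sum_t\Big[\max_{x\in\mathcal A_t}x^\top\mu_t-\frac{\rho_{t,e^\star}}\varepsilon\Big]\le H+\mathbb E\sum_tG_t(e^\star).\tag{10}$$

**The mixture's score.** The weights telescope, so
$$\sum_tG_t(e^\star)\le\ln\frac1{\pi(e^\star)}+\sum_t\ln\mathbb E_{e\sim q_t}\exp G_t(e).\tag{11}$$
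Lemma A.4 gives $\mathbb E_t\exp G_t(e)\le\exp(z-z')$, where
$$z=\eta\big(x_{t,e}^\top\mu_t+\beta_{t,e}(x_{t,e})\big)+2\kappa\eta^2\ell_t(x_{t,e}),\qquad z'=\eta\rho_{t,e}/\varepsilon.$$
By the choice of $c_0$, we have $|z|\le4\eta\le1/4$ and $0\le z'\le1/4$. Therefore
$$\exp(z-z')\le1+z-z'+2z^2+2z'^2\le1+z-z'/2+32\eta^2.$$
Jensen's inequality, Lemmas A.4 and A.5, and $\eta v\le\varepsilon$ now give
$$\mathbb E_t\ln\mathbb E_{e\sim q_t}\exp G_t(e)\le\eta\,\mathbb E_{e\sim q_t}[x_{t,e}^\top\mu_t]+O(\eta\varepsilon L).\tag{12}$$

**Conclusion.** Combine (10)–(12), divide by $\eta$, and apply Lemma A.3:
$$\mathbb E\sum_t\Big[\max_{x\in\mathcal A_t}x^\top\mu_t-\mathbb E_{e\sim q_t}x_{t,e}^\top\mu_t\Big]\lesssim\frac H\eta+\frac1\varepsilon\,\mathbb E\sum_t\rho_{t,e^\star}+\varepsilon LT\lesssim L^2\varepsilon T.$$
Each summand on the left is nonnegative, so this bounds the regret of the rounds that follow an expert. Probes add at most $\bar cpT/2=\varepsilon T/2$. The design adds at most $\varepsilon T/2$, and the preprocessing at most $1\le\varepsilon T$. Since $\varepsilon T=K\Psi$, the upper bound follows. The lower bound is Theorem 2.2. ∎

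### A.4 Proof of Proposition 4.2

Treat each segment separately. For a segment of length $\ell$ and mean $\mu$, put $\lambda=\ln(2M\ell)$ and $\delta=(\bar c\sqrt{d\lambda}/\ell)^{1/3}$. We show that its regret is $\lesssim\delta\ell$. Summing with $\sum_k\ell_k^{2/3}\le K^{1/3}T^{2/3}$ then proves the claim. If $\delta\ge1$, play arbitrarily.

**The learner.** For $\delta<1$, set $n_0=\lceil\delta\ell/\bar c\rceil$, $n=\lceil C\lambda/\delta^2\rceil$ and $q=\delta/(\bar cn)$, where $C$ is a large absolute constant. Start with $n_0$ probes, and let $w$ be the average of $y_tx_t$ over them. Then $\mathbb E\|w-\mu\|^2\le2d/n_0$.

Play greedily with respect to $w$. After each play, with probability $q$, *audit* the set $\mathcal A_t$ just seen:

1. Take $n$ new probes, and let $z$ be the average of $y_sx_s$ over them.
2. Choose $x\in\mathcal A_t$ to maximize $|x^\top(z-w)|$, and put $\omega=(|x^\top(z-w)|-\delta)_+$.
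3. Add $\omega\operatorname{sign}(x^\top(z-w))\,x$ to $w$.

**Analysis.** Charge $\bar c$ for each probe, and extend the segment until $\ell$ plays and their audits are complete. This can only increase the cost.

Call an audit accurate if $|x^\top(z-\mu)|\le\delta$ for all $x\in\mathcal A_t$. Its probes are drawn after $\mathcal A_t$ is fixed. By Bernstein's inequality, it is inaccurate with conditional probability at most $1/(2\ell^2)$. So the plays after the first inaccurate audit cost at most 1 in expectation.

Let $E_t=\max_{x\in\mathcal A_t}|x^\top(w-\mu)|$. The greedy play loses at most $2E_t$. In an accurate audit, $\omega\ge(E_t-2\delta)_+$. If $\omega>0$, then also $\operatorname{sign}(x^\top(z-w))\,x^\top(\mu-w)\ge\omega$. So the audit lowers $\|w-\mu\|^2$ by at least $\omega^2$.

Each play is followed by an accurate audit with conditional probability at least $q/2$. Summing over the plays that precede the first inaccurate audit,
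$$\mathbb E\sum_t(E_t-2\delta)_+^2\le\frac{4d}{qn_0}\le\frac{4d\bar c^2n}{\delta^2\ell}\lesssim\delta^2\ell.$$
By Cauchy–Schwarz, these plays lose $O(\delta\ell)$. The probes cost at most $\bar c(n_0+q\ell n)\le2\delta\ell+\bar c$ in expectation, and $\bar c\le\delta\ell$ by the definition of $\delta$. ∎
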